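# SHARP CHARACTER BOUNDS AND MIXING IN A FIXED NUMBER OF STEPS ON THE CLASSICAL COMPACT LIE GROUPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be one of the groups $SU(n)$, $SO(n)$, $Sp(n)$ of $n\times n$ matrices, and put $T(g)=\sup_{j\ge1}|\operatorname{tr}g^j|^{1/j}$. For fixed $0<\beta<1$ and large $n$, it is proved that $T(g)\le c_\beta n^\beta$ implies $|\chi(g)|\le\chi(1)^\beta$ for every irreducible character $\chi$, and that this in turn implies $T(g)\le C_\beta n^\beta$. Thus the optimal character exponent of every element is $\log T(g)/\log n+o(1)$. A necessary and sufficient condition follows for a conjugation invariant random walk to reach the Haar measure in a fixed number $k\ge2$ of steps, in total variation as $n\to\infty$. The isotropic exponential random walk does so in three steps when its step size is tuned to a zero of a Bessel function, and in two steps when its step size $s$ satisfies $n^{1/3}\ll s\ll n^{1/2}$.

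*Keywords:* Compact Lie group; Character bound; Exponential random walk; Mixing time; Monte Carlo

2020 Mathematics Subject Classification: Primary 22E46; Secondary 60B15, 65C05

## 1. Introduction

### 1.1. Short walks and character bounds

The question studied here is how many steps a random walk on a large compact Lie group $G$ must take before it can replace a sample from the Haar measure $\mu$. Said and Manton [1] compute Haar integrals by averaging along a Brownian path, which they approximate by products of exponentials of Gaussian matrices. They ask for an analysis of this exponential random walk that avoids the diffusion limit. Such an analysis allows long steps, and long steps turn out to be very effective.

Throughout, $G$ is $SU(n)$, $SO(n)$ or $Sp(n)$, realised by $n\times n$ unitary matrices, with $n$ even in the last case. A walk with conjugation invariant steps is governed by the irreducible characters. For $g\in G$, let $e(g)$ be the least $e\ge0$ such that $|\chi(g)|\le\chi(1)^e$ for all irreducible $\chi$. The main result, Theorem 1, identifies this exponent for every element:

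$$\sup_{g\in G}\Big|e(g)-\frac{\log T(g)}{\log n}\Big|\longrightarrow0\quad(n\to\infty),\qquad T(g)=\sup_{j\ge1}|\operatorname{tr}g^j|^{1/j}.\tag{1}$$

Theorem 1 is more precise than (1), since for each fixed exponent it loses only a constant factor in $T(g)$. This precision gives Theorem 2. For fixed $k\ge2$, a walk with conjugation invariant steps $\xi$ is asymptotically uniform after $k$ steps if and only if $T(\xi)/n^{1-1/k}\to0$ in probability. Theorem 3 makes this explicit for the exponential walk with isotropic Gaussian increments and step size $o(\sqrt n)$.

Mixing times for random rotations, random reflections and Brownian motion were obtained in [2, 3, 4, 5]. Character bounds for general elements are recent. Avni, Glazer and Larsen [6] treated representations of very large dimension. The closest earlier work is that of Avni, Glazer, Keevash and Lifshitz [7]. They prove

$$1-e(g)=(1+o(1))\frac{\log(n/|\operatorname{tr}g|)}{\log n}$$

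when $|\operatorname{tr}g|>n^{1-\alpha}$, where $\alpha>0$ is an absolute constant. For other elements they determine $1-e(g)$ up to a constant factor, and they observe that the trace alone cannot determine it. They also prove $e(g)\le\epsilon$ when sufficiently many powers of $g$ have trace less than $n^{10^{-6}\epsilon}$ in modulus. Their applications include mixing of word measures in two steps, and cutoff for conjugacy class walks whose mixing time is large. Formula (1) covers the whole range of exponents. It is a counterpart of the theorem of Larsen and Shalev [8] for symmetric groups, where a criterion for mixing in two steps is also known for classes without fixed points [9]. The idea of tuning a Gaussian exponential to a Bessel zero was used in [10] to match moments of the Haar measure.

The proof distinguishes representations by their dimension, as in [7]. It also shares with [7] the use of Giambelli's formula in small dimension, and with [6] a splitting of the spectrum in very large dimension. The main difficulty lies in dimension $\exp(\Theta(n^2))$, which is treated in [7] by a flattening argument that loses constant factors. Here, the character is written as a product of transfer matrices. Their singular values are compared, by subordination of analytic functions, with those arising from roots of unity. This is carried out in Sections 2 and 3. Sections 4 and 5 complete the proof of Theorem 1, and Section 6 treats random walks.

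### 1.2. Characters of the classical groups

The Weyl formulas may be found in [11], and the identities for Schur functions in [12]. Let $\chi_\lambda$ and $d_\lambda$ be the character and dimension of the representation with highest weight $\lambda$. For $SU(n)$, the weight is normalised by $\lambda_{\lfloor n/2\rfloor}=0$. The positive entries of $\lambda$ form a partition $\lambda^+$, and the moduli of its negative entries form a partition $\lambda^-$. Put

$$|\lambda|=\sum_i|\lambda_i|,\qquad[a]_n=n\log(1+a/n),\qquad[\lambda]_n=\sum_i[\,|\lambda_i|\,]_n.$$

**Theorem 1.** *Let $0<\beta<1$. There exist $c,C>0$ and $n_0$, depending only on $\beta$, such that the following hold for $n\ge n_0$ and $g\in G$.*

*(i) If $T(g)\le cn^\beta$, then $|\chi_\lambda(g)|\le d_\lambda^{\,\beta}\exp(-c[\lambda]_n)$ for all $\lambda$.*

*(ii) If $|\chi_\lambda(g)|\le d_\lambda^{\,\beta}$ for all $\lambda$, then $T(g)\le Cn^\beta$.*

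Since $1\le T(g)\le n$, applying this to a fine finite grid of values of $\beta$ gives (1).

Two classical facts will be needed. Here $s_{\alpha/\zeta}$ is a skew Schur function, $\zeta'$ is the transpose of $\zeta$, and $H_\alpha$ is the product of the hook lengths of $\alpha$.

**(C1)** Let $|\lambda|\le n/8$. For $SU(n)$, $\chi_\lambda(g)=\sum_\zeta\pm s_{\lambda^+/\zeta}(g)s_{\lambda^-/\zeta'}(g^{-1})$. For the other groups, $\chi_\lambda(g)=\sum_\zeta\epsilon_\zeta s_{\lambda/\zeta}(g)$ with $\epsilon_\zeta\in\{0,\pm1\}$; see [13, 14]. The hook formulas of [15] give

$$\frac{(n-2|\lambda|)^{|\lambda|}}{H_{\lambda^+}H_{\lambda^-}}\le d_\lambda\le n^{|\lambda|}.$$

In particular, for fixed $\lambda^\pm$, $|\chi_\lambda(g)|\le C_\lambda T(g)^{|\lambda|}$ and $d_\lambda$ has order $n^{|\lambda|}$.

**(C2)** Give degree $j$ to $\operatorname{tr}g^{\pm j}$, and degree $|\lambda|$ to $\chi_\lambda$ and $\overline{\chi_\lambda}$. By the Pieri rules, a fixed product of these functions of total degree $m$ is a linear combination of characters with $|\lambda|\le m$, with coefficients bounded as $n\to\infty$.

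Part (ii) of Theorem 1 follows at once. For $j\le1/\beta$, (C2) gives $|\operatorname{tr}g^j|\le Cn^{\beta j}$, and for $j>1/\beta$ this inequality is trivial.

In Sections 2 to 5, $\beta$ is fixed and

$$p=\lfloor1/\beta\rfloor+1,\qquad\sigma=\beta-1/p>0.$$

Constants $C$, and those implied by $O(\cdot)$, depend only on $\beta$.

## 2. The subordination property

This section converts information on traces into bounds on the characteristic polynomial. Proposition 1 is the source of the exponent $1/p$. Proposition 2 applies it to remainders modulo this polynomial.

Let $z_1,\dots,z_N$ lie on the unit circle, and put

$$P(w)=\prod_i(w-z_i),\qquad\tau_j=\frac1N\sum_iz_i^j,\qquad\eta=2\sum_{1\le j<p}|\tau_j|.$$

The hypothesis of Theorem 1(i) gives the following condition, which for $c\le1$ implies $\eta\le2pc$.

**(T)** $N|\tau_j|\le(cN^\beta)^j$ for $1\le j<p$.

Let $E_\pm(r)=\max_{|w|=r}|P(w)|^{\pm1}$. For $r>0$ and $0\le\rho\le1$, let

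$$H(r,\rho)=\frac1{2\pi}\int_{-\pi\rho}^{\pi\rho}\log|1+re^{i\theta}|\,d\theta.$$

Integrals on the unit circle use normalised arc length. The next proof is a standard argument for starlike functions, due to Jack [16]. The quantity in (3) is that underlying Baernstein's star function [17].

**Proposition 1.** *For any $N\ge1$, any points $z_i$ on the unit circle and $0<r<1$,*

$$\frac1N\log E_\pm(r)\le\pm\frac{1+\eta}p\log(1\pm r^p)+\eta.\tag{2}$$

*For every $r>0$ and every subset $S$ of the circle with measure $\rho$,*

$$\frac1N\int_S\log|P(rw)|\,dw\le\frac1pH(r^p,\rho)+2\eta.\tag{3}$$

*Proof.* Add to the empirical measure of the $\bar z_i$ the nonnegative density $\eta-2\operatorname{Re}\sum_{j<p}\bar\tau_jx^{-j}$, and divide by $1+\eta$. This gives a probability measure $\nu$ whose moments of orders $1,\dots,p-1$ vanish. In the unit disc, define

$$F(w)=\exp\Big(p\int\log(1-xw)\,d\nu(x)\Big)=1+\omega(w).$$

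Then $\omega(w)=O(w^p)$ at zero, and

$$\Big|\frac1N\log|P(w)|-\frac{1+\eta}p\log|1+\omega(w)|\Big|\le\eta.\tag{4}$$

Since $\operatorname{Re}\,u/(1+u)<1/2$ for $|u|<1$, one has $\operatorname{Re}\,wF'/F<p/2$.

Suppose $|\omega|$ reaches the value 1, and let $w_0$ be a point of least modulus where it does. The Schwarz lemma gives $|\omega(w)|\le|w/w_0|^p$ for $|w|\le|w_0|$. Hence $w_0\omega'(w_0)/\omega(w_0)$ is real and at least $p$. Also $\omega(w_0)\ne-1$, because $F$ has no zeros. Therefore $\operatorname{Re}\,\omega(w_0)/(1+\omega(w_0))=1/2$, and $\operatorname{Re}\,w_0F'(w_0)/F(w_0)\ge p/2$. This is a contradiction. It follows that $|\omega(w)|\le|w|^p$ throughout the disc, and (4) gives (2).

Let $r<1$ and $a=\log|1+r^pe^{i\pi\rho}|$. Littlewood's subordination theorem [17], applied to the subharmonic function $(\log|1+u|-a)^+$, gives

$$\int_S\log|1+\omega(rw)|\,dw\le a\rho+\int(\log|1+r^pw|-a)^+dw=H(r^p,\rho).$$

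As $H(r^p,\rho)\le\log2$, (3) follows from (4). The case $r=1$ follows by continuity. For $r>1$, use $|P(rw)|=r^N|P(w/r)|$ and $H(r,\rho)=\rho\log r+H(1/r,\rho)$. ∎

From now on, $N$ is large. For integers $a\ge0$ and $0\le b\le N$, put

$$A(a)=\inf_{1/N\le r<1}E_-(r)r^{-a},\qquad B(b)=\inf_{1/N\le r\le N}E_+(r)r^{-b}.$$

Both are at least 1. The function $A$ is nondecreasing, while $B(b)=B(N-b)\le2^N$ and $B(b\pm1)\le NB(b)$. Write

$$\varphi(a)=a\log\Big(1+\frac Na\Big)+N\log\Big(1+\frac aN\Big),\qquad\psi(b)=b\log\frac Nb+(N-b)\log\frac N{N-b},$$

with value zero at zero. Taking $r^p=a/(N+a)$ and $r^p=b/(N-b)$ in (2) gives, for $a\ge1$ and $1\le b\le N/2$,

$$\log A(a)\le\frac{1+\eta}p\varphi(a)+\eta N,\qquad\log B(b)\le\frac{1+\eta}p\psi(b)+\eta N.\tag{5}$$

Call $I=\{0,\dots,N-1\}$ the window. For $x\in\mathbb Z$, define $R(x,y)$ by

$$w^x\equiv\sum_{y\in I}R(x,y)w^y\pmod P.$$

For $x\notin I$ let $a(x)=\operatorname{dist}(x,I)-1$, and for $y\in I$ let $b(y)=\min(y,N-1-y)$.

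**Proposition 2.** *For $x\notin I$ and $y\in I$, $|R(x,y)|\le9N^2A(a(x))B(b(y))$.*

*Proof.* Reflecting $I$ and conjugating the $z_i$ reduces the proof to $x=N+a$ with $a\ge0$. For $|u|>1$,

$$\sum_{x\ge0}\sum_{y\in I}R(x,y)u^{-x-1}w^y=\frac{1-P(w)/P(u)}{u-w}.$$

Extract the coefficient on $|u|=1/r$, $|w|=s\ne1/r$. The term $1/(u-w)$ contributes nothing, as $x\ne y$. Thus

$$|R(x,y)|\le E_-(r)r^{-a}\,E_+(s)s^{-y}/|1-rs|.$$

Replacing $s$ by $s(1+1/N)$ if necessary makes $|1-rs|\ge1/(3N)$. This multiplies $E_+(s)s^{-y}$ by at most 3. Finally, $B(y)\le NB(b(y))$. ∎

Some notation for characters is now introduced. For a set $\ell$ of $N$ integers, let $\Delta(\ell)$ be the product of its positive differences, and put

$$s_\ell=\frac{\det(z_i^x)_{x\in\ell}}{\det(z_i^y)_{y\in I}},\qquad D(\ell)=\frac{\Delta(\ell)}{\Delta(I)}.$$

If $\ell=\{\lambda_i+N-i\}$, these are the character and dimension of the representation $\lambda$ of $U(N)$. So $|s_\ell|\le D(\ell)$, and both sides are invariant under translation of $\ell$. The same notation is used for other values of $N$. By continuity, the $z_i$ may be assumed distinct when convenient.

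Say that $\ell$ is *centred* if $\lambda_i\ge0$ for $i\le N/2$ and $\lambda_i\le0$ for $i>N/2$. Every set has a centred translate. Write $q=|\ell\setminus I|$ and $[\cdot]=[\cdot]_N$. For centred $\ell$,

$$q^2\le C[\lambda],\qquad[\lambda]\le5\log D(\ell).\tag{6}$$

For the first inequality, if $q'$ elements of $\ell$ lie on one side of $I$, then $q'$ entries of $\lambda$ have modulus at least $q'$. For the second, keep in the dimension formula only the pairs $i\le N/2<j$. Each contributes a factor at least $1+(|\lambda_i|+|\lambda_j|)/N$.

## 3. Representations of large dimension

The aim of this section is Proposition 5, which gives the exponent $1/p$ up to an error small compared with $N^2+\log D$. Its main step is Proposition 4.

### 3.1. An entropy identity

Write $\Sigma(f,f')=\iint\log|u-v|\,f(u)f'(v)\,du\,dv$. The Legendre transform of $H$ in $\log r$ is the local entropy of lozenge tilings [18]. This explains the following identity, although its proof does not use tilings.

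**Proposition 3.** *Let $f:\mathbb R\to[0,1]$ be Lipschitz and compactly supported, with $t=\int f>0$. Let $h(u)=\mathrm{p.v.}\int f(v)(u-v)^{-1}dv$. Let $j$ be $C^1$, equal to 0 near $-\infty$ and to 1 near $+\infty$. Then*

$$\int\big[H(e^h,1-f)-jh\big]du=\Sigma(f,j')-(t\log t-t).\tag{7}$$

*The integrand vanishes outside any interval containing the supports of $f$ and $j'$.*

*Proof.* The last assertion holds because $H(r,1)=\log^+r$, while $h$ is negative to the left of the support of $f$ and positive to its right.

On the strip $-\pi<\operatorname{Im}w<0$, let $\Phi(w)=\int_0^w\log(1-e^v)\,dv$, with the imaginary part of the logarithm in $(0,\pi)$. This extends continuously to the closed strip. Integrating horizontally and then vertically gives

$$\frac1\pi\operatorname{Im}\Phi(h-i\pi f)=h^+-\frac1\pi\int_0^{\pi f}\log|1-e^{h-i\theta}|\,d\theta=H(e^h,1-f).$$

The function $\mathcal G(z)=\int f(v)(z-v)^{-1}dv$ maps the upper half-plane into the strip, and has continuous boundary values $h-i\pi f$. At infinity,

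$$\Phi(\mathcal G(z))=\frac tz(\log t-1+i\pi-\log z)+O_f\big(|z|^{-2}\log|z|\big).$$

Cauchy's theorem on a half-disc of radius $X\to\infty$ therefore gives

$$\int_{-X}^XH(e^h,1-f)\,du=t\log X-(t\log t-t)+o(1).$$

Since $h$ is the derivative of $\int\log|u-v|f(v)\,dv$, integration by parts gives $\int_{-X}^Xjh=t\log X-\Sigma(f,j')+o(1)$. Subtraction proves (7). ∎

### 3.2. The transfer matrix bound

**Proposition 4.** *If $\ell$ is contained in an interval of $K$ consecutive integers, then*

$$\log|s_\ell|\le\frac1p\log D(\ell)+CKN(\eta+N^{-1/6}).$$

*Proof.* Translate so that $\ell\subset[0,K)$. Put $M=\lceil N^{1/3}\rceil$ and $L=M^2$.

*Factorisation.* Split the points $z_i$ at random into blocks of prescribed sizes $M_b\in[M,2M]$. The $j$th normalised power sum of a block has mean $\tau_j$ and variance at most $1/M$. Hence there is a splitting for which

$$\sum_bM_b\eta_b\le N(\eta+2pM^{-1/2}),\tag{8}$$

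where $\eta_b$ is the value of $\eta$ for block $b$. Write $P=\prod_bQ_b$ accordingly, with $Q_b(w)=\sum_iQ_{b,i}w^i$, and let $t_b=M_1+\dots+M_b$.

Consider the matrix of multiplication by $P$ on polynomials of degree less than $K-N$. By the dual Jacobi–Trudi identity, its maximal minor with rows $[0,K)\setminus\ell$ is $\pm s_\ell$. The Cauchy–Binet formula expresses this minor as a sum of products $\prod_b\Gamma_b$, where

$$\Gamma_b=\det(Q_{b,x-y}),\qquad x\in[0,K-N+t_b)\setminus\ell^b,\quad y\in[0,K-N+t_{b-1})\setminus\ell^{b-1}.$$

The sum runs over sequences of sets $\ell^b\subset[0,K-N+t_b)$ with $|\ell^b|=t_b$, which start with $\varnothing$ and end with $\ell$. There are at most $2^{KN/M}$ such sequences. Fix one whose product is nonzero.

Let $f_b$ be the convolution of the indicator of $\ell^b+[-\frac12,\frac12]$ with the uniform density on $[-L/2,L/2]$. It will be shown that, with $t=(t_{b-1}+t_b)/2$,

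$$p\log|\Gamma_b|\le\tfrac12\Sigma(f_b,f_b)-\tfrac12\Sigma(f_{b-1},f_{b-1})-M_b(t\log t-t)+CK(M_b\eta_b+\log N).\tag{9}$$

This implies the proposition. Indeed, the first two terms telescope to $\log\Delta(\ell)+O(NL\log N)$. The error here is $O(\log N)$ for each pair of elements of $\ell$ within distance $4L$, and $O(L/|x-y|)$ for each other pair. Also,

$$\sum_bM_b(t\log t-t)=\tfrac12N^2\log N-\tfrac34N^2+O(NM\log N)=\log\Delta(I)+O(NM\log N).$$

By (8), the remaining errors and the number of sequences are within the stated bound.

*Cells.* To prove (9), put

$$f=\tfrac12(f_{b-1}+f_b),\qquad j(u)=M_b^{-1}\int_{-\infty}^u(f_b-f_{b-1}),$$

and let $h$ be as in Proposition 3. The function $f$ is 1-Lipschitz, has values in $[0,1]$ and has mass at most $N$. Hence $|h|\le C\log N$.

Cut the line into half-open cells of length $L$, with centres $u\in u_0+L\mathbb Z$. Keep the $O(K/L)$ cells which meet $[-2L,K+2L]$. Enlarge the row interval of $\Gamma_b$ to all the integers in these cells, and enlarge the column interval by the same amount at each end. The new matrix is block triangular. The added diagonal blocks are triangular, with the extreme coefficients of $Q_b$ on their diagonals. Thus $|\Gamma_b|$ is unchanged.

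Let $x_1<x_2<\cdots$ and $y_1<y_2<\cdots$ be the row and column indices. As $\Gamma_b\ne0$, one has $0\le x_i-y_i\le M_b$. Therefore

$$J(v)=\#\{i:y_i\le v<x_i\}$$

lies in $[0,M_b]$. On the cells, except within distance $M_b+1$ of their right end,

$$J(v)=|\ell^b\cap(-\infty,v]|-|\ell^{b-1}\cap(-\infty,v]|.$$

It follows, for the cell with centre $u$, that

$$\int_{\rm cell}J=LM_b\,j(u)+O(M^2),\qquad\#\{i:x_i\in{\rm cell}\}=L(1-f(u))+O(M).\tag{10}$$

*Weights.* Let $V$ be continuous, with slope $h(u)/p$ on the cell with centre $u$. Multiply the entry $(x,y)$ by $e^{V(x)-V(y)}$. The resulting determinant $\widetilde\Gamma$ satisfies

$$\log|\Gamma_b|=\log|\widetilde\Gamma|-\int V'J=\log|\widetilde\Gamma|-\frac{LM_b}p\sum_uj(u)h(u)+O(K\log N).\tag{11}$$

By the Hadamard–Fischer inequality, $|\widetilde\Gamma|$ is at most the product of the volumes spanned by the groups in any partition of its rows. Each row indexed by one of the first $M_b$ integers of a cell is put in a group of its own. Its norm is at most $e^{CM\log N}$, so these rows contribute at most $CK\log N$ to the logarithm.

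The other rows of a cell form one group, of size $\rho L$ say. Put $r=e^{h(u)/p}$. These rows have entries $Q_{b,x-y}r^{x-y}$ and are supported in the cell. Up to deletion of columns, they are rows of $Q_b(rS_\theta)$, where $S_\theta$ is the $L\times L$ cyclic shift with corner entry $e^{i\theta}$. This is true for every $\theta$. The matrix $Q_b(rS_\theta)$ is normal, with eigenvalues $Q_b(r\zeta)$ for $\zeta^L=e^{i\theta}$. So the volume of the group is at most the product of the $\rho L$ largest numbers $|Q_b(r\zeta)|$.

As $\theta$ varies, the selected points $\zeta$ sweep out a set of measure $\rho$. Averaging the logarithm over $\theta$ and applying (3) to $Q_b$ bounds the logarithm of the volume by

$$LM_b\big[p^{-1}H(e^{h(u)},\rho)+2\eta_b\big].$$

By (10), $\rho=1-f(u)+O(M/L)$. Also $|\partial_\rho H(r,\rho)|\le\log(1+r)+|\log(1-\rho)|$. Replacing $\rho$ by $1-f(u)$ therefore costs $O(M^2\log N)$ per cell. With (11), this gives

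$$p\log|\Gamma_b|\le LM_b\sum_u\big[H(e^{h(u)},1-f(u))-j(u)h(u)\big]+CK(M_b\eta_b+\log N).$$

The summand vanishes at the centres of the discarded cells. Averaging over $u_0\in[0,L)$ turns $L\sum_u$ into the integral in (7). Finally,

$$M_b\Sigma(f,j')=\tfrac12\Sigma(f_b,f_b)-\tfrac12\Sigma(f_{b-1},f_{b-1}),$$

which proves (9). ∎

### 3.3. Arbitrary highest weights

In preparation for Proposition 5, define for a finitely supported measure $\nu$ on the line

$$\mathcal E_t(\nu)=\iint\log(1+|x-y|/t)\,d\nu(x)\,d\nu(y).$$

This is concave on measures of a given mass. Indeed, $\log(1+u)=\int_0^\infty(1-e^{-su})e^{-s}ds/s$, and $e^{-s|x|}$ is positive definite. A finite set is identified with its counting measure.

**Proposition 5.** *For each $\epsilon>0$ there are $\eta_0>0$ and $N_0$ such that, if $\eta\le\eta_0$ and $N\ge N_0$, then for every $\ell$,*

$$\log|s_\ell|\le(1/p+2\epsilon)\log D(\ell)+\epsilon N^2.$$

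*Proof.* Assume $\epsilon<1/4$. Cut the circle into $k$ equal arcs. The Fejér kernel $\sum_{|j|<p}(1-|j|/p)w^j$ is nonnegative and equals $p$ at $w=1$. Each of its rotations has average at most $1+\eta$ over the $z_i$. Thus, for $k$ large and $\eta$ small in terms of $\epsilon$, every arc contains at most $(1/p+\epsilon)N$ points.

Rotate the arcs at random. Two points at distance $\delta$ are separated with probability at most $k\delta$. So some rotation satisfies $\sum\log^+(1/|z_i-z_j|)\le kN^2$, where the sum is over separated pairs. Laplace expansion along the arcs gives

$$|s_\ell|\le e^{kN^2}k^N\max\prod_{a=1}^kD(\ell_a).$$

The maximum is over partitions of $\ell$ into sets $\ell_a$ whose sizes are the numbers of points in the arcs.

For any set $S$ of at most $N$ integers and any integer $x\notin S$,

$$\sum_{y\in S}\log(1+N/|x-y|)\le CN.\tag{12}$$

Consequently $\log D(S)=\frac12\mathcal E_N(S)+O(N|S|)$. Concavity, applied to the normalised counting measures, gives

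$$\sum_a\mathcal E_N(\ell_a)\le\frac{\max_a|\ell_a|}N\,\mathcal E_N(\ell).$$

It follows that $\log|s_\ell|\le(1/p+\epsilon)\log D(\ell)+C_1N^2$, where $C_1$ depends on $\epsilon$. This proves the proposition when $\log D(\ell)\ge C_1N^2/\epsilon$.

In the remaining case, take $\ell$ centred. By (6), $\sum_{x\in\ell}\log^+(|x|/N)\le C_2N$, where $C_2=5C_1/\epsilon$. Let $O_v=\{x\in\ell:|x|>e^vN\}$, so that $\int_0^\infty|O_v|\,dv\le C_2N$. Given $v_0\ge2$, there is therefore a $v\in[v_0,v_0^2]$ such that $O=O_v$ satisfies

$$v|O|\le C_2N/\log v_0.\tag{13}$$

Put $Z=\sum_{x\in O}\log(|x|/N)\le C_2N$. In the numerator of $s_\ell$, replace each $w^x$ with $x\in O$ by its remainder modulo $P$. Proposition 2 and (5) give

$$\log|s_\ell|\le\frac{1+\eta}pNZ+CN|O|+\max_{\ell'}\log|s_{\ell'}|.$$

Here $\ell'$ runs over sets of $N$ integers obtained by replacing $O$ with elements of $I$.

To compare dimensions, divide all differences by $N$. The pairs in $\ell'$ which involve a new element contribute at most $CvN|O|$ to the logarithm of the Vandermonde product. The pairs in $\ell$ which involve an element of $O$ contribute at least $(N-|O|)Z-CvN|O|$. To see this, use $|x-y|\ge|x|/2$ when $|x|\ge2e^vN$ and $y\in\ell\setminus O$, and use (12) for the other pairs. Hence

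$$\log D(\ell')\le\log D(\ell)-(N-|O|)Z+CvN|O|.$$

Since $\ell'\subset[-e^vN,e^vN]$, Proposition 4 now gives

$$\log|s_\ell|\le\frac1p\log D(\ell)+(C+C_2)vN|O|+C_2\eta N^2+Ce^{v_0^2}N^2(\eta+N^{-1/6}).$$

By (13), the error is at most $\epsilon N^2$ if $v_0$ is chosen large, then $\eta_0$ small and $N_0$ large. ∎

## 4. Representations of small dimension

The error $\epsilon N^2$ is too large when $\ell$ differs little from $I$. Proposition 6 treats this case up to powers of $N$. Proposition 7 treats the smallest weights, for which powers of $N$ matter.

### 4.1. Few elements outside the window

Let $X=\ell\setminus I$ and $Y=I\setminus\ell$, each with $q$ elements. The definition of $R$ gives Giambelli's formula $s_\ell=\pm\det(R(x,y))_{x\in X,y\in Y}$. By Proposition 2,

$$|s_\ell|\le N^{Cq}\,\Pi(\ell),\qquad\Pi(\ell)=\prod_{x\in X}A(a(x))\prod_{y\in Y}B(b(y)).\tag{14}$$

Two estimates will be used in both proofs below. First, let $\Lambda\ge1$ and assume (T) with $c\le1/\Lambda$. There is a $\gamma_1=\gamma_1(\Lambda,\beta)\in(0,1/2)$ such that, for $1\le a\le\gamma_1N$, the radius $r=\Lambda(a/N)^\beta$ satisfies $r\le1/2$ and $Nr^p\le a$. This is because $\beta p>1$. Then

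$$\log E_\pm(r)\le\sum_{j\ge1}N|\tau_j|r^j\le\sum_{j<p}a^{\beta j}+2Nr^p\le(p+1)a.$$

In this range, therefore,

$$\max\{A(a),B(a)\}\le(e^{p+1}/\Lambda)^a(N/a)^{\beta a}.\tag{15}$$

Second, let $(a_i)$ and $(b_i)$ each consist of $k\ge1$ distinct nonnegative integers. Then

$$-\log\Big|\det\frac1{a_i+b_j+1}\Big|\le Ck^2+k\sum_i\Big[\log\Big(1+\frac{a_i}k\Big)+\log\Big(1+\frac{b_i}k\Big)\Big].\tag{16}$$

This follows from Cauchy's determinant formula. Each Vandermonde product in its numerator has logarithm at least $\frac12k^2\log k-Ck^2$, and $a+b+1\le k(1+a/k)(1+b/k)$.

**Proposition 6.** *There are $\gamma,c,c_1>0$ such that, if (T) holds, $\ell$ is centred and $q\le\gamma N$, then*

$$\log\Pi(\ell)\le\beta\log D(\ell)-c_1[\lambda]+Cq\log N.$$

*Proof.* Below, $a$ runs over the numbers $a(x)$ for $x\in X$, and $b$ over the numbers $b(y)$ for $y\in Y$. Let $U(x)=\prod_{y\in I}(x-y)$. Lagrange interpolation gives

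$$D(\ell)=\Big|\det\frac{U(x)}{(x-y)U'(y)}\Big|=N^q\prod_a\binom{N+a}a\prod_b\binom{N-1}b\;\mathcal C(X,Y),$$

where $\mathcal C(X,Y)=|\det(1/(x-y))|$.

Let $f$ be the indicator of $X+[0,1]$ minus that of $Y+[0,1]$. Cauchy's formula gives $-\log\mathcal C(X,Y)=-\frac12\Sigma(f,f)+O(q)$. Since $\ell$ is centred, $X$ has as many elements to the right of $I$ as $Y$ has among the last $\lfloor N/2\rfloor$ elements of $I$. Call these subsets $X_+,Y_+$, and call their complements in $X,Y$ respectively $X_-,Y_-$. The form $-\Sigma$ is positive semidefinite on functions of integral zero. Thus

$$-\log\mathcal C(X,Y)\le-2\log\mathcal C(X_+,Y_+)-2\log\mathcal C(X_-,Y_-)+Cq.$$

On each side $|x-y|=a(x)+b(y)+1$, so (16) applies.

Put $W(a)=\gamma N\log(1+a/(\gamma N))$. For $k\le\gamma N$ one has $k\log(1+a/k)\le W(a)$. Also, $k$ distinct nonnegative integers $a_i$ satisfy $k^2\le C\sum_iW(a_i)+C$. Stirling's formula now gives

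$$\log D(\ell)\ge\sum_a\big(\varphi(a)-C_0W(a)\big)+\sum_b\big(\psi(b)-C_0W(b)\big)-Cq\log N,\tag{17}$$

with an absolute constant $C_0$.

The constants can be chosen so that, for all $a\ge0$,

$$\log A(a)\le\beta\varphi(a)-C_0W(a)-\tfrac\sigma4[a]+2,\tag{18}$$

and so that the same holds for $B$ and $\psi$ on $[0,N/2]$. At zero, take $r=1/N$ in the definitions of $A$ and $B$. Next choose $\Lambda=\exp(p+2+C_0)$. For $1\le a\le\gamma_1N$, (18) follows from (15), because $W(a)\le a$, $[a]\le a$ and $a\log(N/a)\le\varphi(a)$. For $a>\gamma_1N$, (5) gives $\log A(a)\le(\beta-\sigma/2)\varphi(a)$ if $c$ is small. In this range $C_0W(a)\le\frac\sigma4[a]$ if $\gamma$ is small, and $[a]\le\varphi(a)$. This proves (18). The argument for $B$ is the same, using $[b]\le b\le\psi(b)$.

The numbers $a,b$ on the two sides are the Frobenius coordinates of $\lambda^+$ and $\lambda^-$. Subadditivity of $[\cdot]$ gives

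$$[\lambda]\le\sum_a[a]+\sum_b(b+1)\le\sum_a[a]+2\sum_b[b]+q.$$

Summing (18) and its analogue, and using (17), proves the proposition with $c_1=\sigma/8$. ∎

If $q>\gamma N$, then (6) gives $\log D(\ell)\ge\gamma^2N^2/C$. For small $c$, Proposition 5 then gives $\log|s_\ell|\le(\beta-\sigma/2)\log D(\ell)$. Moreover, (6) gives $q\log N\le\delta[\lambda]+C\delta^{-1}\log^2N$ for any $\delta>0$. Combining the two cases, there is a $c_2>0$ such that, under (T) with $c$ small,

$$\log|s_\ell|\le\beta\log D(\ell)-c_2[\lambda]+C\log^2N\tag{19}$$

for every centred $\ell$.

### 4.2. Weights with few boxes

**Proposition 7.** *Let $G$ be any of the three groups. If $c$ is small, $n$ is large, $T(g)\le cn^\beta$ and $|\lambda|\le\log^3n$, then $|\chi_\lambda(g)|\le d_\lambda^{\,\beta}e^{-|\lambda|}$.*

*Proof.* Fix a small $\delta>0$. Apply (15) to the $n$ eigenvalues of $g$, with $\Lambda=e^{p+1}/\delta$. By Cauchy's inequality, their complete and elementary symmetric functions satisfy

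$$|h_a|,\ |e_a|\le\delta^a(n^a/a!)^\beta\qquad(a\le\log^3n).$$

The hook formula $s_{(a|b)}=\sum_{i=0}^b(-1)^ih_{a+1+i}e_{b-i}$ then gives, for $a+b+1\le\log^3n$,

$$|s_{(a|b)}(g)|\le(4\delta n^\beta)^{a+b+1}(a!\,b!)^{-\beta}.$$

Let $\alpha$ be a partition with $|\alpha|\le\log^3n$ and Frobenius coordinates $(a_i|b_i)_{i\le k}$. Then $k^2\le|\alpha|$, and

$$s_\alpha=\det s_{(a_i|b_j)},\qquad\frac{\prod_ia_i!\,b_i!}{H_\alpha}=\det\frac1{a_i+b_j+1}\ge e^{-C|\alpha|},$$

where the inequality follows from (16). So, for an absolute constant $C_3$,

$$|s_\alpha(g)|\le Z(\alpha):=(C_3\delta)^{|\alpha|}\big(n^{|\alpha|}/H_\alpha\big)^\beta.$$

Removing a box does not increase the number $|\alpha|!/H_\alpha$ of standard tableaux. It therefore multiplies $Z$ by at most $|\alpha|/(C_3\delta n^\beta)$. The functions $s_{\alpha/\zeta}$ with $|\zeta|=j$ together contain at most $|\alpha|^j$ Schur functions, counted with multiplicity, since this bounds the number of ways of removing $j$ boxes in succession. Summing a geometric series gives $\sum_\zeta|s_{\alpha/\zeta}(g)|\le2Z(\alpha)$ for large $n$. By (C1),

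$$|\chi_\lambda(g)|\le4Z(\lambda^+)Z(\lambda^-)\le4(2C_3\delta)^{|\lambda|}d_\lambda^{\,\beta}.$$

For small $\delta$ this proves the claim when $\lambda\ne0$. The case $\lambda=0$ is trivial. ∎

If $|\lambda|>\log^3n$, then $[\lambda]_n\ge\frac12\log^3n$, which absorbs the last term of (19). Thus (19) and Proposition 7 prove Theorem 1(i) for $SU(n)$.

## 5. Generalisation to orthogonal and symplectic groups

The remaining groups are treated by comparing the square of a character with characters of a unitary group. Exact factorisations of a related kind appear in [19].

Let $m=\lfloor n/2\rfloor$ and $N=2m$. The $N$ points are now the eigenvalues $z_1^{\pm1},\dots,z_m^{\pm1}$ of $g$, one eigenvalue 1 being omitted if $n$ is odd. For large $n$, $T(g)\le cn^\beta$ implies (T) with $2c$ in place of $c$. The window is translated to $I=\{-m,\dots,m-1\}$.

For $\kappa=0,1,2$, let $\vartheta_\kappa(w)$ be $1$, $w-1$, $w^2-1$ respectively. Define Laurent polynomials $\pi_l$, for $l\ge0$, by

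$$\vartheta_\kappa\pi_l=w^{l+\kappa}-w^{-l}\quad(\kappa=1,2),\qquad\pi_0=1,\quad\pi_l=w^l+w^{-l}\quad(\kappa=0,\ l\ge1).$$

Each $\pi_l$ is a monic polynomial of degree $l$ in $w+w^{-1}$, and its coefficients in $w$ are 0 or 1. For a partition $\lambda$ with at most $m$ parts, put $l_i=\lambda_i+m-i$ and

$$\Xi_\kappa(\lambda)=\frac{\det\pi_{l_i}(z_j)}{\det\pi_{m-i}(z_j)},\qquad\mathsf d_\kappa(\lambda)=\prod_{i<j}\frac{(l_i-l_j)(l_i+l_j+\kappa)}{(j-i)(2m-i-j+\kappa)}.$$

**Proposition 8.** *There is a $c_3>0$ such that, under (T) with $c$ small and $N$ large, for all $\kappa$ and $\lambda$,*

$$\log|\Xi_\kappa(\lambda)|\le\beta\log\mathsf d_\kappa(\lambda)-c_3[\lambda]+C\log^2N.$$

*Proof.* Let $\ell=\{l_i\}\cup\{-1-l_i\}$ and $q=|\ell\setminus I|$. This set is centred, with weight $(\lambda_1,\dots,\lambda_m,-\lambda_m,\dots,-\lambda_1)$. Put $\mathcal R=q\log N+[\lambda]/N$, and note that $\sum_{l_i\ge m}\log(2l_i+1)\le C\mathcal R$. Directly from the definitions,

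$$D(\ell)=\mathsf d_1(\lambda)^2\prod_i\frac{2l_i+1}{2(m-i)+1}.$$

Changing one element of $\{l_i\}$ changes $\log(\mathsf d_1/\mathsf d_\kappa)$ by $O(\log N)$. Hence

$$\log D(\ell)\le2\log\mathsf d_\kappa(\lambda)+C\mathcal R.$$

The error $\mathcal R$ is absorbed as in (19). It is therefore enough to show, for some $c'>0$, that

$$2\log|\Xi_\kappa(\lambda)|\le\beta\log D(\ell)-c'[\lambda]+C\mathcal R.\tag{20}$$

Suppose first that $q\le\gamma N$. Write $\pi_x\equiv\sum_{0\le y<m}R'(x,y)\pi_y$ modulo $P$. Then $\Xi_\kappa(\lambda)=\pm\det R'(x,y)$, where $x$ and $y$ run over the nonnegative elements of $\ell\setminus I$ and $I\setminus\ell$. The number $R'(x,y)$ is the coefficient of $w^y$ in the remainder of $\pi_x$, less that of $w^{y+\kappa}$ if $\kappa\ne0$. Apply Proposition 2 to each monomial of $\pi_x$ outside the window. The stated properties of $A$ and $B$ give

$$|R'(x,y)|\le CN^4(2x+1)A(a(x))B(b(y)).$$

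By symmetry of $\ell$, it follows that $2\log|\Xi_\kappa(\lambda)|\le\log\Pi(\ell)+C\mathcal R$. Proposition 6 gives (20).

Suppose next that $q>\gamma N$. Add the $\kappa$ roots of $\vartheta_\kappa$ to the $N$ points. At these points, form the determinant of the functions

$$\vartheta_\kappa\pi_{l_i},\quad w^{-1}\vartheta_\kappa\pi_{l_i}\quad(1\le i\le m),\qquad w^j\quad(0\le j<\kappa).$$

The first $N$ functions vanish at the added points, and $\pi_l(w)=\pi_l(w^{-1})$. So the determinant is $(\det\pi_{l_i}(z_j))^2$ times a factor independent of $\lambda$. When $\lambda=0$, these functions form an integral basis of the Laurent polynomials with degrees in $[-m,m-1+\kappa]$. Expanding the functions into monomials therefore bounds $|\Xi_\kappa(\lambda)|^2$ by a sum of at most $4^m$ terms $|s_{\ell'}|$ in $N+\kappa$ points.

Each $\ell'$ consists of the integers $0\le j<\kappa$ and a set $\ell''$. The latter contains, for each $i$, two integers whose moduli are within 2 of $l_i+\frac12$. The average of the counting measures of $\ell''$ and $-\ell''$ is thus obtained from that of $\ell+\frac12$ by moving mass a distance at most 2. Concavity of $\mathcal E_1$ gives

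$$2\log\Delta(\ell'')\le\mathcal E_1(\ell'')\le\sum_{x,y\in\ell}\log(5+|x-y|)\le2\log\Delta(\ell)+CN\log N.$$

Restoring the $\kappa$ other integers gives $\log D(\ell')\le\log D(\ell)+C(N\log N+[\lambda]/N)$. By (6), $\log D(\ell)\ge\gamma^2N^2/C$. Proposition 5, with $\epsilon$ small, now gives $2\log|\Xi_\kappa(\lambda)|\le(\beta-\sigma/2)\log D(\ell)$. With (6), this proves (20). ∎

*Completion of the proof of Theorem 1.* By the Weyl formulas, $\chi_\lambda=\Xi_\kappa(\lambda)$ and $d_\lambda\ge\mathsf d_\kappa(\lambda)$ in three cases: $\kappa=1$ for $SO(2m+1)$, $\kappa=2$ for $Sp(2m)$, and $\kappa=0$ for $SO(2m)$ with $\lambda_m=0$.

For $SO(2m)$ with $\lambda_m\ne0$, conjugation by a reflection reduces to $\lambda_m>0$. Let $\lambda'$ be obtained by subtracting 1 from each entry. The Weyl formulas then read

$$\chi_\lambda=\tfrac12\Xi_0(\lambda)\pm\tfrac12\prod_j(z_j-z_j^{-1})\,\Xi_2(\lambda'),\qquad d_\lambda=\mathsf d_0(\lambda)=\tfrac12\binom Nm\mathsf d_2(\lambda').$$

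For small $c$, letting $r\to1$ in (2) gives

$$\prod_j|z_j-z_j^{-1}|=|P(1)P(-1)|^{1/2}\le2^{(\beta-\sigma/2)N}.$$

Also $\binom Nm\ge2^N/(N+1)$ and $[\lambda]\le[\lambda']+N$.

In every case, Proposition 8 thus gives $\log|\chi_\lambda(g)|\le\beta\log d_\lambda-c_4[\lambda]_n+C\log^2n$ for some $c_4>0$. The last term is absorbed when $|\lambda|>\log^3n$. Proposition 7 covers the other weights. ∎

## 6. Mixing in a fixed number of steps

### 6.1. Conjugation invariant walks

All objects in this section depend on $n$, and limits are taken as $n\to\infty$. If $W$ is the product of independent uniform conjugates of $g_1,\dots,g_k$, Schur's lemma gives

$$\mathbb E\chi_\lambda(W)=d_\lambda^{1-k}\prod_i\chi_\lambda(g_i).\tag{21}$$

**Proposition 9.** *Fix $k$ and $\beta_1,\dots,\beta_k\in(0,1)$, and assume $T(g_i)=o(n^{\beta_i})$. If $\sum_i(1-\beta_i)\ge1$, then for large $n$ the law of $W$ has a density, which tends to 1 in $L^2(\mu)$. If $\sum_i(1-\beta_i)\ge2$, the convergence is uniform, and the product of the $k$ conjugacy classes is $G$ for large $n$.*

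*Proof.* By (21) and the Peter–Weyl theorem, the squared $L^2$ distance is $\sum_{\lambda\ne0}|\mathbb E\chi_\lambda(W)|^2$. The uniform distance is at most $\sum_{\lambda\ne0}d_\lambda|\mathbb E\chi_\lambda(W)|$. Under the corresponding assumption, (C1) shows that the term with given $(\lambda^+,\lambda^-)$ tends to zero, and Theorem 1 bounds it by $\exp(-c[\lambda]_n)$.

Now $[a]_n$ increases with $n$. For a fixed $n_1\ge2/c$, summation over all pairs of partitions gives

$$\sum e^{-c[\lambda]_{n_1}}=\prod_{a\ge1}\big(1-(1+a/n_1)^{-cn_1}\big)^{-2}<\infty.$$

Dominated convergence proves both limits. The product of the classes is compact and contains the support of the law of $W$, which gives the last assertion. ∎

For example, if $T(g)=o(n^{1/3})$, then for large $n$ every element of $G$ is a product of three conjugates of $g$.

**Theorem 2.** *Fix $k\ge2$. Let $\xi,\xi_1,\dots,\xi_k$ be independent, with a common conjugation invariant law on $G$. The law of $W=\xi_1\cdots\xi_k$ has total variation distance from $\mu$ tending to zero if and only if*

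$$T(\xi)/n^{1-1/k}\longrightarrow0\quad\text{in probability}.\tag{22}$$

*For $k\ge3$, this means $\operatorname{tr}\xi=o(n^{1-1/k})$ in probability. For $k=2$, it means $\operatorname{tr}\xi=o(\sqrt n)$ and $\operatorname{tr}\xi^2=o(n)$ in probability.*

*Proof.* Put $\beta=1-1/k$. The reformulations follow from $|\operatorname{tr}\xi^j|\le n$. If (22) holds, there are $\delta_n\to0$ with $\mathbb P(T(\xi)>\delta_nn^\beta)\to0$. Conditioning on the conjugacy classes of the steps and applying Proposition 9 proves convergence.

Conversely, assume convergence. Couple $W$ with a Haar variable $Y$ so that $\mathbb P(W\ne Y)\to0$.

First, $\operatorname{tr}\xi/n^\beta$ is tight. Otherwise, along a subsequence, there are $K_n\to\infty$ such that all $k$ steps satisfy $|\operatorname{tr}\xi_i|>K_nn^\beta$ with probability bounded below. Condition on classes with this property. By (21), $|\mathbb E\operatorname{tr}W|\to\infty$. The function $|\operatorname{tr}g|^2-1$ is a sum of one or two irreducible characters, each satisfying $\chi(g)/\chi(1)=|\operatorname{tr}g|^2/n^2+O(1/n)$. As $\beta\ge1/2$, (21) gives

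$$\mathbb E|\operatorname{tr}W|^2=(1+o(1))|\mathbb E\operatorname{tr}W|^2.$$

So $|\operatorname{tr}W|\to\infty$ in conditional probability. This contradicts the coupling, since $\mathbb E|\operatorname{tr}Y|^2=1$.

Now fix $K\ge1$ and $\lambda\ne0$. Let $\Omega_K$ be the event that $|\operatorname{tr}\xi_i|\le Kn^\beta$ for all $i$. On this event $T(\xi_i)\le Kn^\beta$. By (C1), (C2) and (21), $\mathbb E[|\chi_\lambda(W)|^2;\Omega_K]$ stays bounded. Since $\chi_\lambda(Y)$ has mean zero and variance one, the coupling gives

$$\big|\mathbb E[\chi_\lambda(W);\Omega_K]\big|\le\mathbb P(\Omega_K^c)^{1/2}+o(1).$$

The left side equals $d_\lambda^{1-k}\,|\mathbb E[\chi_\lambda(\xi);|\operatorname{tr}\xi|\le Kn^\beta]|^k$. By tightness,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\,n^{-\beta|\lambda|}\,\big|\mathbb E[\chi_\lambda(\xi);|\operatorname{tr}\xi|\le Kn^\beta]\big|=0.$$

For $j=1,2$, expand $|\operatorname{tr}\xi^j|^2$ by (C2). The same double limit is then zero for $n^{-2\beta j}\,\mathbb E[|\operatorname{tr}\xi^j|^2;|\operatorname{tr}\xi|\le Kn^\beta]$. Together with tightness, this gives (22). ∎

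### 6.2. The exponential random walk

Let $X$ be a Gaussian element of the Lie algebra of $G$. Its density is proportional to $\exp(-n\operatorname{tr}X^*X/2)$ for $SU(n)$, and to $\exp(-n\operatorname{tr}X^*X/4)$ for the other groups. The isotropic exponential walk with step size $s>0$ has steps $\xi=\exp(sX)$. It is the scheme of [1, Section 4.2], with invariant covariance and time step $s^2$. With $J_i$ denoting the Bessel functions, put

$$\theta(s)=J_1(2s)/s.$$

**Theorem 3.** *Fix $k\ge2$ and let $s=s_n=o(\sqrt n)$. The law of the isotropic exponential walk after $k$ steps has total variation distance from $\mu$ tending to zero if and only if $n^{1/k}\theta(s)\to0$ and, when $k=2$, also $\theta(2s)\to0$. In particular:*

*(i) If $2s$ is a fixed positive zero of $J_1$, three steps suffice. At the first zero, $s=1.9158\ldots$, two steps do not suffice. If $s$ is fixed and $J_1(2s)\ne0$, no fixed number of steps suffices.*

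*(ii) If $n^{1/3}\ll s\ll n^{1/2}$, two steps suffice.*

*Proof.* It is first shown that, uniformly for $0<s\le\sqrt n$,

$$\mathbb E\operatorname{tr}e^{sX}=n\theta(s)+O(n^{1/4}).\tag{23}$$

Put $u=s^2/n$. By the Weyl integration formula on the Lie algebra, the mean eigenvalue density is a sum of squares of Hermite functions. The Fourier transforms of these squares are $e^{-u/2}L_i(u)$, where $L_i$ is the Laguerre polynomial.

For $U(n)$, the expected trace is $\sum_{i<n}e^{-u/2}L_i(u)$. Removing the independent scalar part of the Gaussian matrix multiplies this by $e^{s^2/2n^2}$, which is a change of $O(1)$. For $SO(n)$ and $Sp(n)$, the expected trace is twice the sum over the indices $i<n$ of one parity, plus 1 if $n$ is odd.

The Hilb formula [20, Theorem 8.22.4] states that, uniformly for $0<u\le1$,

$$e^{-u/2}L_i(u)=J_0\big(2\sqrt{(i+1/2)u}\,\big)+O\big((i+1)^{-3/4}\big).$$

The errors sum to $O(n^{1/4})$. The main terms form a Riemann sum for $n\int_0^1J_0(2s\sqrt t)\,dt=n\theta(s)$. The error of this sum is controlled by the variation of $J_0$ on $[0,2s]$, and is $O(1+\sqrt s)$. This proves (23).

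The Gaussian Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}e^{sX})=O(s^2)$. Applying this and (23) at $s$ and $2s$ shows that, in probability,

$$\operatorname{tr}\xi=n\theta(s)+o(\sqrt n),\qquad\operatorname{tr}\xi^2=n\theta(2s)+o(\sqrt n).$$

The criterion now follows from Theorem 2. For (i), the first three positive zeros of $J_1$ are $3.83\ldots$, $7.01\ldots$ and $10.17\ldots$, so twice the first is not a zero. For (ii), use $\theta(s)=O(s^{-3/2})$. ∎

## 7. Discussion

The results have a direct meaning for Monte Carlo integration along a single path. Assume (22). By Theorem 1, the norm of the transition operator on functions of mean zero is, for large $n$, at most

$$n^{-1/k}+\mathbb P\big(T(\xi)>cn^{1-1/k}\big)=o(1).$$

An average over any number of steps of the stationary walk therefore has $1+o(1)$ times the variance of the same average over independent Haar samples, uniformly for integrands in $L^2(\mu)$. By Theorem 2, a walk started at the identity can be coupled to agree with a stationary walk from step $k$ onwards, with probability tending to one. For the exponential walk this holds at the step sizes given in Theorem 3. Each step requires a matrix exponential, and no saving in arithmetic over exact sampling is claimed.

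The constants in Theorem 1 depend on $\beta$, and no usable numerical values have been extracted for them. The error in (1) is additive. For elements with $|\operatorname{tr}g|=n^{1-o(1)}$, the relative estimate of $1-e(g)$ in [7] is finer.

The exponential walk of [1] also allows anisotropic and degenerate covariances. These walks are not conjugation invariant and are not treated here. It would be interesting to know whether they, or geodesic walks on other compact manifolds, can also mix in a bounded number of steps.

## References

[1] SAID, S. AND MANTON, J. H. Brownian processes for Monte Carlo integration on compact Lie groups.

[2] ROSENTHAL, J. S. (1994). Random rotations: characters and random walks on SO(N). *Ann. Prob.* **22**, 398–423.

[3] POROD, U. (1996). The cut-off phenomenon for random reflections. *Ann. Prob.* **24**, 74–96.

[4] HOUGH, B. AND JIANG, Y. (2017). Cut-off phenomenon in the uniform plane Kac walk. *Ann. Prob.* **45**, 2248–2308.

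[5] MÉLIOT, P.-L. (2012). The cut-off phenomenon for Brownian motions on symmetric spaces of compact type. arXiv:1210.0480.

[6] AVNI, N., GLAZER, I. AND LARSEN, M. (2024). Fourier and small ball estimates for word maps on unitary groups. arXiv:2402.11108.

[7] AVNI, N., GLAZER, I., KEEVASH, P. AND LIFSHITZ, N. (2026). Character estimates in compact Lie groups and $L^q$-mixing of word measures. arXiv:2612.09211.

[8] LARSEN, M. AND SHALEV, A. (2008). Characters of symmetric groups: sharp bounds and applications. *Invent. Math.* **174**, 645–687.

[9] TEYSSIER, L. AND THÉVENIN, P. (2024). Characters of symmetric groups: sharp bounds on virtual degrees and the Witten zeta function. Preprint.

[10] CHEN, C.-F., DOCTER, J., XU, M., BOULAND, A. AND HAYDEN, P. (2024). Efficient unitary T-designs from random sums. Preprint.

[11] FULTON, W. AND HARRIS, J. (1991). *Representation theory: a first course*, Springer.

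[12] MACDONALD, I. G. (1995). *Symmetric functions and Hall polynomials*, 2nd Edition, Oxford University Press.

[13] KOIKE, K. (1989). On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters. *Adv. Math.* **74**, 57–86.

[14] KOIKE, K. AND TERADA, I. (1987). Young-diagrammatic methods for the representation theory of the classical groups of type $B_n$, $C_n$, $D_n$. *J. Algebra* **107**, 466–511.

[15] EL SAMRA, N. AND KING, R. C. (1979). Dimensions of irreducible representations of the classical Lie groups. *J. Phys. A* **12**, 2317–2328.

[16] JACK, I. S. (1971). Functions starlike and convex of order $\alpha$. *J. London Math. Soc.* (2) **3**, 469–474.

[17] DUREN, P. L. (1983). *Univalent functions*, Springer.

[18] COHN, H., KENYON, R. AND PROPP, J. (2001). A variational principle for domino tilings. *J. Amer. Math. Soc.* **14**, 297–346.

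[19] CIUCU, M. AND KRATTENTHALER, C. (2009). A factorization theorem for classical group characters, with applications to plane partitions and rhombus tilings. *Advances in Combinatorial Mathematics*, Springer.

[20] SZEGŐ, G. (1975). *Orthogonal polynomials*, 4th Edition, American Mathematical Society.
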